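# A Short Proof of a Corrected Guarantee for Quick Optimization via Guessing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quick Optimization via Guessing (QOG), due to Osogami and Kato, measures system configurations one at a time and abandons those that look poor. Their main theorem states that, for independent normal samples, QOG selects a nearly best configuration with probability at least $1-\alpha$. We show that this statement is false, and we give a short, self-contained proof of it with $1-3\alpha/2$ in place of $1-\alpha$. The hypotheses are unchanged: the means, the variances, and the guessing rule are arbitrary. An example with two configurations and $\alpha$ near $1/2$ shows that no smaller constant can replace $3/2$. The level $1-\alpha$ is restored by running QOG with parameter $2\alpha/3$. The proof rests on two observations: (i) the best configuration would not have displaced the one finally selected, and (ii) given a few absolute values, the outcome of a comparison is decided by two independent signs.

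**Categories and Subject Descriptors:** G.3 [Probability and statistics]

**General Terms:** Theory, Performance.

**Keywords:** Ranking and selection, Good selection, Triangular continuation region, Counterexample.

## 1. INTRODUCTION

### Motivation

Tuning a system by measurement is slow, and much of the time goes to configurations that are plainly poor. The QOG algorithm of Osogami and Kato [9] saves this time by testing each new configuration sequentially against the best one found so far. Its justification is Theorem 1 of [9], which bounds by $\alpha$ the probability of selecting a configuration whose mean is $\delta$ or more below the best.

The proof is only outlined in [9]. It first assumes that a single configuration is nearly best, and it separates the configurations measured before that one from those measured after. It then applies a lemma derived from Anderson's boundary-crossing results [1], with a long calculation omitted on each side of the lemma. A further argument, deferred to [8], treats several nearly best configurations.

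The outline also misses one way of making an error. A configuration that wins its sequential test is measured further, and it is discarded if its final sample mean is too low. We call this step the *recheck*. The best configuration can fail the recheck, and Inequality (5) of [9] does not count that event. As a result, the theorem cannot be proved as stated.

### Related work

The closest work is the outline in [9], together with Osogami's report [8], to which [9] refers for a full proof for a two-stage variant. We know of no other proof. We have not been able to consult [8], and our counterexamples concern only the algorithm of [9].

Triangular continuation regions were analyzed for Brownian motion by Anderson [1] and Fabian [3]. Selection procedures such as [4, 6] usually combine these results with a lemma of Jennison, Johnstone, and Turnbull [5], which passes from continuous to discrete observation. The logistic function in our bound is the one that [9] takes from [1]. We derive the bound directly for discrete observations and use none of these results.

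Several of our tools are classical. Conditioning on the first-stage sample variance is due to Stein [10]. Comparing a path with its mirror image through a likelihood ratio goes back to Wald [11]. Taking products of adjacent signs as independent variables is the usual treatment of the one-dimensional Ising model. Eckman and Henderson [2] discuss why a guarantee for a well-separated best configuration is weaker than one for arbitrary means. Li, Fan, and Hong [7] analyze greedy selection by a sample-path argument that, like ours, makes the sampling order irrelevant.

### Summary of contributions

Our first contribution is a proof that, for independent normal samples, QOG errs with probability at most $3\alpha/2$. A deterministic lemma replaces both the before/after distinction and the separate treatment of several nearly best configurations. A factorization of one density in three variables replaces the boundary-crossing theory and accounts for the recheck.

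Our second contribution is to show that a correction is unavoidable, and that $3/2$ is the smallest constant valid for all parameters.

Section 2 states the theorem and recalls QOG. Section 3 presents the counterexamples. Section 4.1 proves the theorem, and Section 4.2 verifies the counterexamples.

## 2. QUICK OPTIMIZATION VIA GUESSING

We state the guarantee in Section 2.1. The algorithm and its confidence parameter are specified in Sections 2.2 and 2.3.

### 2.1 Properties of QOG

Let $\mathcal C=\{\pi_1,\dots,\pi_k\}$ be the configurations, where $k\ge2$. Throughout, we make the *i.i.d. normal assumption* of [9]: the samples $X_{i,1},X_{i,2},\dots$ of $\pi_i$ are normal with mean $\mu_i$ and variance $\sigma_i^2>0$, and all samples are independent. Fix a configuration $\pi_b$ of largest mean. For $\delta>0$, let

$$\mathcal B_\delta=\{\pi_i:\mu_i>\mu_b-\delta\},\qquad \mathcal W_\delta=\mathcal C\setminus\mathcal B_\delta .$$

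QOG has an initial sample size $n_0\ge2$ and a confidence parameter $h\ge0$. Let $Z$ be standard normal, and let $Q_1,Q_2$ be $\chi^2$ with $n_0-1$ degrees of freedom, all three independent. Define

$$p(y)=\frac1{1+e^y},\qquad T=\frac{h^2Q_1}{n_0-1},\qquad f(h)=\mathbb E\,p\Big(T+\sqrt{T(1+Q_1/Q_2)}\;Z\Big).$$

In [9], $h$ is the smallest value such that

$$f(h)\le\frac{\alpha}{k-1}. \tag{1}$$

Section 2.3 discusses a second reading of this condition.

**THEOREM 1.** *Under the i.i.d. normal assumption, for every guessing rule, the configuration $\hat\pi$ selected by QOG satisfies*

$$\Pr(\hat\pi\notin\mathcal B_\delta)\le\tfrac32\,|\mathcal W_\delta|\,f(h).$$

*In particular, (1) gives $\Pr(\hat\pi\in\mathcal B_\delta)\ge1-3\alpha/2$, and (1) with $2\alpha/3$ in place of $\alpha$ gives $\Pr(\hat\pi\in\mathcal B_\delta)\ge1-\alpha$.*

### 2.2 The QOG algorithm

We regard all samples as drawn in advance, whether or not QOG reads them. Let $\overline X_i^{(r)}$ be the mean of the first $r$ samples of $\pi_i$, and let $S_i^2$ be the sample variance of the first $n_0$. Put

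$$N_i=\max\Big\{n_0,\Big\lceil \frac{h^2S_i^2}{\delta^2}\Big\rceil\Big\},\qquad W_i(r)=\frac{\delta}{2r}\Big(\frac{h^2S_i^2}{\delta^2}-r\Big)^{+},\qquad M_i=\overline X_i^{(N_i)}.$$

Thus $M_i$ is defined even if $\pi_i$ is abandoned early. Figure 1 restates the algorithm.

> 1. Set $\overline X^*=-\infty$.
> 2. While an unmeasured configuration remains, let the guessing rule name one, $\pi_i$, and perform Steps 3–5.
> 3. Sample $\pi_i$ up to the first $r\in\{n_0,\dots,N_i\}$ with $|\overline X_i^{(r)}-\overline X^*|>W_i(r)$.
> 4. If there is no such $r$, or if $\overline X_i^{(r)}<\overline X^*$, discard $\pi_i$.
> 5. Otherwise, complete the $N_i$ samples. If $M_i>\overline X^*$, set $\pi^*=\pi_i$ and $\overline X^*=M_i$. If not, discard $\pi_i$.
> 6. Select $\hat\pi=\pi^*$.

**Figure 1: QOG. The test in Step 5 is the recheck (line 14 of Figure 1 in [9]).**

### 2.3 Confidence parameter

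We need one property of $p$. The function is decreasing, and

$$p(t+u)+p(t-u)=1-\frac{\sinh t}{\cosh t+\cosh u}.$$

Since $Z$ is symmetric, it follows that for $t,s\ge0$,

$$\mathbb E\,p(t+sZ)\ \text{ is decreasing in } t \text{ and nondecreasing in } s. \tag{2}$$

In our copy of [9], the radical in the condition on $h$ stops short of the factor $1+Q_1/Q_2$. Read literally, that condition uses

$$\tilde f(h)=\mathbb E\,p\big(T+\sqrt T\,(1+Q_1/Q_2)\,Z\big)$$

in place of $f(h)$. The derivation in [9] leads to $f$, so we take $f$ to be intended. By (2), $f\le\tilde f$, so Theorem 1 holds under both readings.

Both functions are continuous, equal $1/2$ at $h=0$, are below $1/2$ for $h>0$, and tend to $0$ as $h\to\infty$. Hence, when $\alpha/(k-1)<1/2$, the smallest admissible $h$ is positive and meets the condition with equality.

## 3. COUNTEREXAMPLES

This section shows why Theorem 1 differs from the statement in [9]. The proofs are in Section 4.2.

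### 3.1 Settings

In both examples, $\mu_w=\mu_b-\delta$ for all $w\ne b$, so selecting any configuration other than $\pi_b$ is an error. Also, $\pi_b$ is measured last.

This order is allowed, because [9] permits any guessing rule. It can also be forced by the regression rule in Section 2.4 of [9]. With one configuration parameter taking four values, that rule begins with three predetermined configurations, and $\pi_b$ may be the fourth.

### 3.2 Results

Let $q(y)=1$ for $y\le0$ and $q(y)=p(y)$ for $y>0$. Define $g(h)$ by replacing $p$ with $q$ in the definition of $f(h)$.

**PROPOSITION 1.** *In the setting of Section 3.1, let $k=2$, and let both variances equal $\sigma^2$. For fixed $n_0\ge2$ and $h>0$, the error probability tends to $g(h)$ as $\sigma\to\infty$. Moreover:*

*(a) If $0<\alpha<1/2$ and $h$ is the smallest solution of (1), then $g(h)>\alpha$.*

*(b) If $h$ is the smallest solution of (1), with either $f$ or $\tilde f$, then $g(h)/\alpha\to3/2$ as $\alpha\uparrow1/2$.*

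Part (b) shows that, under either reading, the published theorem is false and the constant $3/2$ is sharp. The intuition is simple. When $h$ is small and $\sigma$ is very large, the sequential test and the recheck behave like two independent fair coins. The best configuration must win both, so it loses with probability near $3/4$, while $\alpha$ is near $1/2$.

Under the intended reading, the failure is not confined to two configurations or to large $\alpha$.

**PROPOSITION 2.** *Fix $k\ge2$, and let $h$ be the smallest solution of (1), with $f$. For every sufficiently small $\alpha>0$, there are $n_0$ and variances for which the error probability in the setting of Section 3.1 exceeds $1.1\alpha$.*

We make no corresponding claim for $\tilde f$ at small $\alpha$.

## 4. PROOFS

### 4.1 Proof of Theorem 1

Say that $\pi_i$ *beats* a value $x$ if Steps 3–5, run with $\overline X^*=x$, would set $\pi^*=\pi_i$. This depends only on $x$ and the samples of $\pi_i$.

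**LEMMA 1.** *If $\pi_i$ beats $x$, then it beats every $x'\le x$. If QOG selects $\pi_w$, then $\pi_b$ does not beat $M_w$.*

*Proof.* Lowering $x$ makes the inequality $\overline X_i^{(r)}<x-W_i(r)$ harder to satisfy. It makes $\overline X_i^{(r)}>x+W_i(r)$ and $M_i>x$ easier to satisfy. This gives the first claim.

For the second, $\overline X^*$ never decreases and ends at $M_w$, so it never exceeds $M_w$. If $\pi_b$ beat $M_w$, it would therefore beat the value it actually faced. Then $\overline X^*$ would become $M_b>M_w$, a contradiction. ∎

The event that $\pi_b$ does not beat $M_w$ involves only two sample sequences. The next lemma bounds its probability.

**LEMMA 2.** *Let $Y(u)=B(u)+\Theta u$, where $B$ is a standard Brownian motion and $\Theta$ is an independent normal variable with mean $m>0$ and variance $v$. Fix $0<T<U$ and a finite grid consisting of $U$ and some points, possibly none, of $(0,T)$. Let $\tau$ be the first grid point $u$ with $|Y(u)|>(T-u)^+/2$. Let $F$ be the event that $Y(\tau)$ and $Y(U)$ are not both positive. Then*

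$$\tfrac23\Pr(F)\ \le\ \Pr(Y(\tau)<0)\ \le\ \mathbb E\,p(Y(T)).$$

The second inequality is the lower-edge bound used in [9], with the same constant. The first is the cost of the recheck.

*Proof.* The time $\tau$ exists almost surely, since $Y(U)\ne0$. Write $x=Y(\tau)$, $y=Y(T)$, and $z=Y(U)$.

On $[0,U]$, the bridge $Y(u)-(u/U)Y(U)=B(u)-(u/U)B(U)$ is independent of $(B(U),\Theta)$. So the law of $Y$ is the law of $B$, reweighted by the ratio of the densities of their endpoints. Since $Y(U)\sim N(mU,\,U+vU^2)$, this ratio is an even function of $z$ times $e^{\lambda z}$, where $\lambda=m/(1+vU)>0$.

The stopping rule is unchanged when the path is negated. Hence, for $B$, the position at time $u$ has an even density on the event $\{\tau=u\}$. For $u<T$, multiply this density by the normal densities of the increments $y-x$ and $z-y$, and by the weight above. On $\{\tau=u\}$, the density of $(x,y,z)$ is then a function of $(|x|,|y|,|z|)$ times

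$$\exp\Big(\lambda z+\frac{zy}{U-T}+\frac{yx}{T-u}\Big). \tag{3}$$

The event $\{\tau=U\}$ is also symmetric, and it is determined before time $T$. On it we have $x=z$, and the density of $(y,z)$ has the same form without the last term.

Now condition on $\mathcal G=(\tau,|x|,|y|,|z|)$. By (3), the signs of $z$, of $zy$, and (when $\tau<T$) of $yx$ are independent, with respective means

$$a=\tanh(\lambda|z|),\qquad c_1=\tanh\frac{|zy|}{U-T},\qquad c_2=\tanh\frac{|yx|}{T-\tau}.$$

So the sign of $zx$ is independent of the sign of $z$. Its mean $d$ is $c_1c_2$ if $\tau<T$, and $1$ if $\tau=U$. When $\tau<T$, the stopping rule gives $|x|>(T-\tau)/2$. In both cases, therefore,

$$d\ge c_1\tanh(|y|/2).$$

The signs of $x$ and $y$ have means $ad$ and $ac_1$. Since $p(y)=\frac12(1-\tanh(y/2))$,

$$\Pr(x<0\mid\mathcal G)=\frac{1-ad}2\le\frac{1-ac_1\tanh(|y|/2)}2=\mathbb E[p(y)\mid\mathcal G].$$

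Also, $a,d\in[0,1]$ implies $a+d\ge2ad$, so

$$\Pr(F\mid\mathcal G)=1-\frac{1+a}2\cdot\frac{1+d}2\le\frac32\cdot\frac{1-ad}2 .$$

Taking expectations proves both inequalities. ∎

*Proof of Theorem 1.* Let $F_w$ be the event that $\pi_b$ does not beat $M_w$. By Lemma 1 and the union bound, it is enough to show that $\Pr(F_w)\le\frac32f(h)$ for each $\pi_w\in\mathcal W_\delta$. If $h=0$, then $\Pr(F_w)=\Pr(M_b\le M_w)\le1/2=f(0)$. So let $h>0$.

The variables $Q_1=(n_0-1)S_b^2/\sigma_b^2$ and $Q_2=(n_0-1)S_w^2/\sigma_w^2$ are independent and $\chi^2$ with $n_0-1$ degrees of freedom. Condition on them. This fixes $N_b$, $N_w$, and $T=h^2S_b^2/\sigma_b^2$. It does not change the law of the partial sums from index $n_0$ onward, because the mean and variance of a normal sample are independent.

Put $\varepsilon=\delta^2/\sigma_b^2$, $U=\varepsilon N_b$, and $\Theta=(\mu_b-M_w)/\delta$. For $n_0\le r\le N_b$, let

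$$Y(\varepsilon r)=\frac{\delta r}{\sigma_b^2}\big(\overline X_b^{(r)}-M_w\big)=\frac{\delta}{\sigma_b^2}\sum_{\ell=1}^r(X_{b,\ell}-\mu_b)+\Theta\,\varepsilon r .$$

These variables are distributed as the process of Lemma 2 at the grid points $\varepsilon r$, with

$$m=\frac{\mu_b-\mu_w}{\delta}\ge1,\qquad v=\frac{\sigma_w^2}{\delta^2N_w}\le\frac{\sigma_w^2}{h^2S_w^2}=\frac{Q_1}{Q_2T}.$$

Almost surely $h^2S_b^2/\delta^2$ is not an integer, so $U>T$ and all other grid points lie below $T$. The same scaling turns $W_b(r)$ into $(T-\varepsilon r)^+/2$. Thus $F_w$ is the event $F$ of Lemma 2.

In that lemma, $Y(T)$ is normal with mean $mT\ge T$ and variance $T+vT^2\le T(1+Q_1/Q_2)$. By Lemma 2 and (2),

$$\Pr(F_w\mid Q_1,Q_2)\le\tfrac32\,\mathbb E\Big[p\Big(T+\sqrt{T(1+Q_1/Q_2)}\;Z\Big)\,\Big|\,Q_1,Q_2\Big].$$

Averaging over $Q_1$ and $Q_2$ gives $\Pr(F_w)\le\frac32f(h)$. ∎

### 4.2 Verification of the counterexamples

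This section is not needed for Theorem 1. We first evaluate $\Pr(F)$ when the grid is fine.

**LEMMA 3.** *In Lemma 2, let $m=1$, $T\to t>0$, and $v\to v_0<\infty$. Suppose that the largest gap of the grid, including the gap from $0$, tends to zero. Then $\Pr(F)\to\mathbb E\,q(L)$, where $L\sim N(t,\,t+v_0t^2)$.*

*Proof.* Use the same $B$ throughout, and take $\Theta=1+\sqrt v\,Z$. Almost surely, $Y$ converges locally uniformly to a continuous path whose value $L$ at time $t$ is nonzero. Since $U\to t$, we have $y,z\to L$ and $c_1\to1$.

The limiting path lies strictly outside the boundaries $\pm(t-u)/2$ on some interval before $t$. Hence $T-\tau$ is eventually positive and bounded away from zero. At the grid point before $\tau$, or at $0$ if there is none, the path is within the boundaries. Uniform continuity then gives $|x|-(T-\tau)/2\to0$, and so $d\to\tanh(|L|/2)$.

By the conditional independence of the signs of $z$ and $zx$,

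$$\Pr(F)=\Pr(z\le0)+\mathbb E\Big[\mathbf 1\{z>0\}\,\frac{1-d}2\Big].$$

Bounded convergence completes the proof. ∎

*Proof of Proposition 1.* The error event is exactly $F_w$. Condition on $Q_1,Q_2$ as in Section 4.1. As $\sigma\to\infty$, $T$ stays fixed, $\varepsilon n_0\to0$, and $v\to Q_1/(Q_2T)$. By Lemma 3 and bounded convergence, $\Pr(F_w)\to g(h)$.

For (a), we have $q\ge p$, strictly on the negative half-line. Thus $g(h)>f(h)=\alpha$.

For (b), the properties in Section 2.3 show that $h\downarrow0$ as $\alpha\uparrow1/2$, under either reading. The argument of $q$ in $g(h)$ then tends to zero and eventually has the sign of $Z$. So $g(h)\to\frac12\cdot1+\frac12\cdot\frac12=\frac34$. ∎

*Proof of Proposition 2.* Fix $\beta=\alpha/(k-1)<1/2$, and let $n_0\to\infty$. Write $L_t$ for a $N(t,2t)$ variable. Since $Q_j/(n_0-1)\to1$ in probability, $f(h)\to\mathbb E\,p(L_{h^2})$ locally uniformly in $h$. This limit vanishes as $h\to\infty$, so the confidence parameters stay bounded. Pass to a subsequence along which $h^2\to t$. Then $\mathbb E\,p(L_t)=\beta$. In particular $t>0$, and $t\to\infty$ as $\beta\to0$.

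Choose

$$\sigma_b=n_0\delta,\qquad \sigma_w^2=(1-n_0^{-1/4})\,n_0\delta^2/h^2\quad(w\ne b).$$

The ratio $S_w^2/\sigma_w^2$ has mean $1$ and variance $2/(n_0-1)$. By Chebyshev's inequality, with probability tending to one, $N_w=n_0$ for every $w\ne b$. On that event $W_w(n_0)=0$, so $\pi_b$ faces the value $\max_{w\neq b}M_w$. By Lemma 1, an error then occurs exactly when some $F_w$ occurs.

In the notation of Section 4.1, $\varepsilon n_0\to0$, while $T\to t$ and $v\to1/t$ in probability. Lemma 3 gives $\Pr(F_w)\to\mathbb E\,q(L_t)$.

If $F_w$ and $F_{w'}$ both occur for $w\ne w'$, then by Lemma 1, $\pi_b$ does not beat $(M_w+M_{w'})/2$. Apply Lemma 2 with this average in place of $M_w$, conditioning on all three sample variances. Now $v\to1/(2t)$. With $L'\sim N(t,3t/2)$, the inequality $p(y)\le e^{-2y/3}$ gives

$$\limsup\Pr(F_w\cap F_{w'})\le\tfrac32\,\mathbb E\,e^{-2L'/3}=\tfrac32\,e^{-t/3}.$$

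By Bonferroni's inequality, along the subsequence,

$$\liminf\frac{\Pr(\hat\pi\ne\pi_b)}{\alpha}\ \ge\ \frac{\mathbb E\,q(L_t)-k\,e^{-t/3}}{\mathbb E\,p(L_t)}. \tag{4}$$

The density of $L_t$ is $\kappa_t\,e^{y/2}e^{-y^2/(4t)}$, where $\kappa_t=e^{-t/4}/\sqrt{4\pi t}$. As $t\to\infty$, dominated convergence gives

$$\frac{\mathbb E\,p(L_t)}{\kappa_t}\to\int_{-\infty}^{\infty}\frac{dy}{2\cosh(y/2)}=\pi,\qquad \frac{\mathbb E\,q(L_t)}{\kappa_t}\to\int_{-\infty}^0e^{y/2}\,dy+\frac\pi2=2+\frac\pi2 .$$

Also $e^{-t/3}/\kappa_t\to0$. Hence the right side of (4) tends to $\frac12+\frac2\pi>1.13$ as $\alpha\to0$, which proves the proposition. ∎

## 5. CONCLUSION

Under the i.i.d. normal assumption, QOG with its published confidence parameter errs with probability at most $3\alpha/2$, whatever the means, variances, and guessing rule. The published bound $\alpha$ fails, and $3/2$ is the best constant that covers all parameters. In practice, it suffices to compute $h$ from $2\alpha/3$ and leave the algorithm unchanged.

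The recheck plays two roles. It gives the best configuration a second chance to lose, which costs the factor $3/2$. It also keeps $\overline X^*$ from decreasing, which is what lets Lemma 1 handle arbitrary means and adaptive orders at once. The best factor for a given small $\alpha$ remains to be determined.
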